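# The CPLD condition on violated constraints is equivalent to quasinormality in nonlinear and semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Andreani, Martínez and Schuverdt proved that the Constant Positive Linear Dependence (CPLD) condition implies quasinormality in nonlinear programming. Here the hypothesis is weakened until it becomes necessary and sufficient: a family of gradients has to remain dependent only at points where all the corresponding constraints are violated. The equivalence is proved for continuously differentiable semidefinite constraints, with both conditions expressed through eigenvectors. Both are also equivalent to a local error bound for each ordered eigenvalue. It follows that the weak-CPLD condition of semidefinite programming implies metric subregularity. It also follows that the weak Robinson condition coincides with Robinson's constraint qualification, which answers a question of Andreani, Haeser, Mito and Ramírez.

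**Key words:** Nonlinear Programming, Semidefinite Programming, CPLD condition, Quasinormality, Error bounds.

## 1 Introduction

Constraint qualifications ensure that local minimizers have Lagrange multipliers. Some of them give more. The quasinormality condition of Hestenes [1] yields a local error bound [2] and keeps the multiplier estimates of augmented Lagrangian methods bounded [3]. It is therefore useful to know which properties of the constraint gradients force a point to be quasinormal.

Andreani, Martínez and Schuverdt [4] showed that the CPLD condition of Qi and Wei [5] is one such property. CPLD was later relaxed to RCPLD [6], to CRSC [7] and to a variant of CRSC [8]. These relaxations do not imply quasinormality, but they do imply an error bound. A relaxed quasinormality condition suited to RCPLD and CRSC was given in [9]. It was shown in [10] to be equivalent to the error bound, for constraints with locally Lipschitz gradients. Thus, along this line of work, the conclusion of [4] has been weakened together with its hypothesis.

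A second line of work concerns conic constraints. For semidefinite programming, Andreani, Haeser, Mito and Ramírez introduced the weak Robinson condition [11] and the weak-CPLD condition [12]. The latter reduces to CPLD for diagonal matrices. They obtained metric subregularity, and the convergence of augmented Lagrangian methods, under a stronger condition called seq-CPLD. Whether the weak Robinson condition implies Robinson's was left open in [11], and a partial answer for second-order cones appears in [13]. Recently, versions of quasinormality that are strictly weaker than Robinson's condition have been proposed for semidefinite [14] and second-order cone [15] constraints. Error bounds and boundedness of multipliers are derived from quasinormality in [14]. Our formulation is given in Section 2. We use no result of [14, 15] and do not claim that the definitions coincide.

We will weaken the hypothesis of [4] and keep its conclusion. The new hypothesis, called *exterior CPLD*, asks for linear dependence only where all the constraints involved are violated. We will prove that, for any continuously differentiable semidefinite constraint, exterior CPLD is equivalent to quasinormality. So no further weakening is possible. Both conditions will be shown to hold exactly when every ordered eigenvalue admits a local error bound. Metric subregularity is the bound for the largest eigenvalue alone. To our knowledge these equivalences are new even in nonlinear programming. For semidefinite constraints they allow weak-CPLD to replace seq-CPLD in the two results of [12] just mentioned, and they settle the question in [11].

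The proof in [4] writes one constraint as a smooth function of the others. That argument is not available for eigenvalues, which may be nondifferentiable where they cross. We use a nearest point argument instead.

Section 2 collects the definitions and Section 3 contains the proof of the equivalences. Consequences and counterexamples are in Section 4, and final remarks in Section 5.

## 2 Definitions

All constraint functions are assumed to be continuously differentiable on $\mathbb R^n$, and $t_+=\max\{t,0\}$. Families of vectors are indexed, so a family with a repeated vector is linearly dependent. A family is *positively dependent* if some combination of it with nonnegative coefficients, not all zero, vanishes.

Consider first a point $x$ that satisfies $h(x)=0$, $g(x)\le 0$, where $h:\mathbb R^n\to\mathbb R^\ell$ and $g:\mathbb R^n\to\mathbb R^p$. An *abnormal multiplier* is a pair $(\nu,\mu)\ne0$ such that $\mu\ge0$, $\mu_jg_j(x)=0$ for all $j$, and $\sum_i\nu_i\nabla h_i(x)+\sum_j\mu_j\nabla g_j(x)=0$. We associate with it the family

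$$\{\nabla h_i(y)\}_{\nu_i\neq0},\quad \{\nabla g_j(y)\}_{\mu_j>0} \tag{1}$$

and the sign conditions

$$\nu_ih_i(y)>0 \ \text{ if } \nu_i\ne0,\qquad g_j(y)>0\ \text{ if }\mu_j>0. \tag{2}$$

The point $x$ satisfies *CPLD* if, for every abnormal multiplier, (1) is linearly dependent for all $y$ near $x$. It is *quasinormal* if, for every abnormal multiplier, no $y$ near $x$ satisfies (2). We say that $x$ satisfies *exterior CPLD* if, for every abnormal multiplier, (1) is linearly dependent at all those $y$ near $x$ that satisfy (2).

Now let $\mathbb S^m$ be the space of real symmetric $m\times m$ matrices, with $\langle Y,H\rangle=\operatorname{tr}(YH)$. Let $G:\mathbb R^n\to\mathbb S^m$ and

$$X=\{x\in\mathbb R^n\mid G(x)\preceq0\}.$$

The sign is opposite to that of [11, 12]. We use the Euclidean norm for vectors, the spectral norm for matrices and the induced norm for the derivative $G'(y):\mathbb R^n\to\mathbb S^m$. Its adjoint is $G'(y)^*$. For $e\in\mathbb R^m$, the gradient of $e^TG(\cdot)e$ at $y$ is

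$$v(y,e)=G'(y)^*(ee^T).$$

The eigenvalues $\lambda_1(y)\ge\dots\ge\lambda_m(y)$ of $G(y)$ are continuous functions of $y$. Put

$$I(y)=\{i\mid\lambda_i(y)=0\},\qquad V(y)=\{i\mid\lambda_i(y)>0\}.$$

A *frame at $y$* is an orthonormal basis $(e_1,\dots,e_m)$ with $G(y)e_i=\lambda_i(y)e_i$ for all $i$. If $y_k\to y$, any sequence of frames at $y_k$ has a subsequence that converges to a frame at $y$. The projector $P(y)=\sum_{i\in V(y)}e_ie_i^T$ does not depend on the frame.

A point $x\in X$ satisfies *weak-CPLD* ([12], Definition 3.2) if every sequence $y_k\to x$ has a subsequence, with frames $(e_i^k)$ at $y_k$ converging to a frame $(e_i)$, for which the following holds. Whenever $J\subset I(x)$ and

$$\{v(x,e_i)\}_{i\in J} \tag{3}$$

is positively dependent, the family

$$\{v(y_k,e_i^k)\}_{i\in J} \tag{4}$$

is linearly dependent for all large $k$ in the subsequence.

*Exterior CPLD* is defined in the same way, except that the dependence of (4) is required only for those large $k$ for which $J\subset V(y_k)$.

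The *weak Robinson condition* ([11], Definition 3.2) says that the subsequence and the frames can always be chosen so that (3) is not positively dependent for $J=I(x)$. Hence the weak Robinson condition implies weak-CPLD, which implies exterior CPLD.

*Robinson's condition* says that $G(x)+G'(x)d\prec0$ for some $d$. Equivalently, $Y=0$ is the only $Y\succeq0$ with $G(x)Y=0$ and $G'(x)^*Y=0$. See [11], Section 2.

We say that $x\in X$ is *quasinormal* if there are no matrix $Y$ and sequence $y_k\to x$ such that

$$Y\succeq0,\qquad Y\ne0,\qquad G'(x)^*Y=0,\qquad P(y_k)Y\to Y. \tag{5}$$

Corollary 1 will show that the matrix definitions of exterior CPLD and quasinormality extend the scalar ones.

Finally, let $X_j=\{y\mid\lambda_j(y)\le0\}$, so that $X=X_1\subset\dots\subset X_m$. We say that the *eigenvalue error bounds* hold at $x\in X$ if there is $\kappa>0$ such that, for all $y$ near $x$,

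$$\operatorname{dist}(y,X_j)\le\kappa\,\lambda_j(y)_+,\qquad j=1,\dots,m. \tag{6}$$

The case $j=1$ is the usual error bound, or *metric subregularity*.

## 3 Main results

Five lemmas precede the theorem. The first is the classical first-order perturbation formula for eigenvalues.

**Lemma 1.** *Let $w_k=z+r_kd_k$, where $r_k>0$, $r_k\to0$ and $d_k\to d$. Suppose that frames $(e_i^k)$ at $w_k$ converge to $(e_i)$. Then the limits $\theta_i=\lim_k(\lambda_i(w_k)-\lambda_i(z))/r_k$ exist and $\theta_i=d^Tv(z,e_i)$. Moreover, $e_j^T(G'(z)d)e_i=0$ if $j\ne i$ and $\lambda_j(z)=\lambda_i(z)$.*

*Proof.* If $\lambda_j(z)=\lambda_i(z)$, then

$$e_j^T\big(G(w_k)-G(z)\big)e_i^k=\big(\lambda_i(w_k)-\lambda_i(z)\big)\,e_j^Te_i^k.$$

Divide by $r_k$ and take limits, first for $j=i$ and then for $j\ne i$. □

In Lemmas 2 to 5 we assume that $x\in X$ satisfies exterior CPLD. Lemmas 2 and 3 adapt the combination of Carathéodory's theorem and penalization used in [6, 12]. What matters here is that one constant works in a whole neighborhood of $x$.

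**Lemma 2.** *There are $c>0$ and an open neighborhood $D$ of $x$ such that every $y\in D$ has a frame $(e_i)$ with the following property. If $u=\sum_{i\in V(y)}\alpha_iv(y,e_i)$ with $\alpha\ge0$, then there is $\beta\ge0$, with $\beta_i=0$ whenever $\alpha_i=0$, such that*

$$u=\sum_{i\in V(y)}\beta_iv(y,e_i),\qquad c\sum_{i\in V(y)}\beta_i\le\|u\|.$$

*Proof.* By Carathéodory's theorem for cones, $u$ is a nonnegative combination of a linearly independent subfamily of $\{v(y,e_i)\}_{\alpha_i>0}$. So it suffices to find, at each $y\in D$, a frame such that

$$\Big\|\sum_{i\in J}\beta_iv(y,e_i)\Big\|\ge c\sum_{i\in J}\beta_i$$

whenever $\beta\ge0$, $J\subset V(y)$ and $\{v(y,e_i)\}_{i\in J}$ is linearly independent.

Suppose that no $c$ and $D$ allow this. Then there is a sequence $y_k\to x$ such that every frame at $y_k$ fails the requirement with $c=1/k$. Take the subsequence and the frames given by exterior CPLD. Along a further subsequence there are a fixed set $J\subset V(y_k)$, for which (4) is linearly independent, and a convergent sequence $\beta^k\ge0$ with

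$$\sum_{i\in J}\beta_i^k=1,\qquad \Big\|\sum_{i\in J}\beta_i^kv(y_k,e_i^k)\Big\|<1/k.$$

Taking limits, $J\subset I(x)$ and (3) is positively dependent. This contradicts exterior CPLD. □

From now on, $c$ and $D$ are those of Lemma 2.

**Lemma 3.** *Let $a\in\mathbb R^n$, $K\subset\{1,\dots,m\}$ and $b_i>0$ for $i\in K$. Let $w\in D$ be a local minimizer of $\|y-a\|$ subject to $\lambda_i(y)\ge b_i$, $i\in K$. Assume that*

$$i\in K,\ \lambda_j(w)=\lambda_i(w)\quad\Longrightarrow\quad j\in K,\ b_j=b_i. \tag{7}$$

*Then there are a frame $(e_i)$ at $w$ and scalars $\beta_i\ge0$, with $\beta_i=0$ whenever $\lambda_i(w)>b_i$, such that*

$$w-a=\sum_{i\in K}\beta_iv(w,e_i),\qquad c\sum_{i\in K}\beta_i\le\|w-a\|.$$

*Proof.* Define $\psi(y)=\frac12\sum_{i\in K}(b_i-\lambda_i(y))_+^2$. Surround the distinct eigenvalues of $G(w)$ by open intervals with disjoint closures. By (7), there is $\varphi\in C^1(\mathbb R)$ that equals $\frac12(b_i-t)_+^2$ on the interval around $\lambda_i(w)$ for each $i\in K$, and vanishes on the other intervals. Then $\psi(y)=\operatorname{tr}\varphi(G(y))$ near $w$.

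The function $H\mapsto\operatorname{tr}\varphi(H)$ is continuously differentiable on $\mathbb S^m$, with gradient $\varphi'(H)$. This is immediate for polynomials, and follows in general by approximating $\varphi$ and $\varphi'$ uniformly on compact intervals. Therefore, for $y$ near $w$ and for *every* frame at $y$,

$$\nabla\psi(y)=-\sum_{i\in K}(b_i-\lambda_i(y))_+\,v(y,e_i).$$

Take a closed ball in $D$, centered at $w$, on which this formula holds and on which $w$ solves the constrained problem. Let $w_k$ minimize

$$\tfrac12\|y-a\|^2+\tfrac12\|y-w\|^2+k\psi(y)$$

on the ball. The minimum is at most $\frac12\|w-a\|^2$. So every limit point $w'$ of $\{w_k\}$ satisfies $\psi(w')=0$ and $\|w'-a\|^2+\|w'-w\|^2\le\|w-a\|^2$, which forces $w'=w$.

Thus $w_k\to w$. For large $k$ we have $K\subset V(w_k)$, since $\lambda_i(w)\ge b_i>0$ on $K$, and

$$u_k:=(w_k-a)+(w_k-w)=\sum_{i\in K}k(b_i-\lambda_i(w_k))_+\,v(w_k,e_i^k),$$

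where we choose the frames of Lemma 2. That lemma replaces the coefficients by $\beta_i^k\ge0$ with $c\sum_i\beta_i^k\le\|u_k\|$, and $\beta_i^k=0$ if $\lambda_i(w_k)\ge b_i$. Take a subsequence along which these coefficients and the frames converge. □

We call a nonempty set $K\subset V(z)$ *complete at $z$* if $i\in K$ and $\lambda_j(z)=\lambda_i(z)$ imply $j\in K$. For example, $V(z)$ is complete at every $z\notin X$. By continuity, for all $w$ near $z$,

$$\lambda_i(w)=\lambda_j(w)\quad\Longrightarrow\quad\lambda_i(z)=\lambda_j(z). \tag{8}$$

So a set that is complete at $z$ is complete at all nearby points. For such a set define

$$\sigma(z,K)=\min\Big\{\Big\|\sum_{i\in K}\alpha_iv(z,e_i)\Big\|\ :\ (e_i)\text{ is a frame at }z,\ \alpha\ge0,\ \sum_{i\in K}\alpha_i=1\Big\}.$$

The matrices $\sum_{i\in K}\alpha_ie_ie_i^T$ that occur here form a compact convex set. Indeed, they are exactly the positive semidefinite matrices of trace one that commute with $G(z)$ and have range in the sum of the eigenspaces indexed by $K$. The number $\sigma(z,K)$ is the distance from the origin to the image of this set under $G'(z)^*$.

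Suppose that $\sigma(z,K)>0$, and let $d$ be the unit vector in the direction of the point of least norm of that image. Then $d^Tv(z,e_i)\ge\sigma(z,K)$ for every frame at $z$ and every $i\in K$. Applying Lemma 1 along subsequences to $d$ and to $-d$, we obtain, for all $i\in K$,

$$\liminf_{r\downarrow0}\frac{\lambda_i(z+rd)-\lambda_i(z)}r\ge\sigma(z,K),\qquad
\limsup_{r\downarrow0}\frac{\lambda_i(z-rd)-\lambda_i(z)}r\le-\sigma(z,K). \tag{9}$$

The next lemma shows that $\sigma$ takes no values between $0$ and $c$.

**Lemma 4.** *Let $K$ be complete at $z\in D$. The following statements are equivalent:*

*(i) $\sigma(z,K)>0$;*

*(ii) every neighborhood of $z$ contains a point $y$ with $\lambda_i(y)>\lambda_i(z)$ for all $i\in K$;*

*(iii) $\sigma(z,K)\ge c$.*

*Proof.* Clearly (iii) implies (i), and (i) implies (ii) by (9).

Assume (ii). Take $y_k\to z$ with $\tau_k=\min_{i\in K}(\lambda_i(y_k)-\lambda_i(z))>0$. Let $w_k$ be a point nearest to $z$ in the closed set

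$$\{y\mid\lambda_i(y)\ge\lambda_i(z)+\tau_k\ \ \forall\, i\in K\}.$$

Then $0<r_k:=\|w_k-z\|\le\|y_k-z\|\to0$. Put $d_k=(w_k-z)/r_k$.

By (8), Lemma 3 applies at $w_k$ for large $k$, with $a=z$ and $b_i=\lambda_i(z)+\tau_k$. After division by $r_k$ it gives

$$d_k=\sum_{i\in K}\beta_i^kv(w_k,e_i^k),\qquad \beta^k\ge0,\qquad c\sum_{i\in K}\beta_i^k\le1,$$

where $\beta_i^k>0$ only if $\lambda_i(w_k)-\lambda_i(z)=\tau_k$. Along a subsequence, $d_k\to d$, $\beta^k\to\beta$ and $e_i^k\to e_i$.

Let $\theta_i$ be as in Lemma 1 and let $\theta=\min_{i\in K}\theta_i\ge0$. If $\beta_i>0$, then $\theta_i=\lim_k\tau_k/r_k\le\theta_j$ for all $j\in K$, so $\theta_i=\theta$. Hence

$$1=d^Td=\sum_{i\in K}\beta_i\theta_i=\theta\sum_{i\in K}\beta_i\le\theta/c.$$

By Lemma 1, on each eigenspace of $G(z)$ indexed by $K$, the quadratic form of $G'(z)d$ is diagonal in the vectors $e_i$, with entries $\theta_i\ge\theta\ge c$. So $d^Tv(z,e)\ge c$ for every unit vector $e$ in any one of these eigenspaces. Since $\|d\|=1$, (iii) follows. □

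The central step is to exclude the value $\sigma=0$.

**Lemma 5.** *There is a neighborhood $U\subset D$ of $x$ such that $\sigma(y,V(y))\ge c$ for all $y\in U\setminus X$.*

*Proof.* Let $B\subset D$ be a closed ball with center $x$ and radius $r>0$, and let $M>0$ bound $\|G'\|$ on $B$. Put

$$\eta=\frac{c^2}{4(M+c)}<\frac c4.$$

Let $\gamma$ be the least absolute value of a nonzero eigenvalue of $G(x)$, with $\gamma=1$ if $G(x)=0$. Reduce $r$ so that $M^2r\le\gamma\eta$ and $\|G'(y)-G'(y')\|\le\eta$ for all $y,y'\in B$. Let $U$ be the interior of $B$.

Suppose that the assertion fails at $y_0\in U\setminus X$. By Lemma 4, $\sigma(y_0,V(y_0))=0$. Let $\delta$ be the least positive eigenvalue of $G(y_0)$. Let $S$ be the set of points $y\in B$ for which there are a frame at $y$ and $\alpha\ge0$ such that

$$\sum_{i=1}^m\alpha_i=1,\qquad\sum_{i=1}^m\alpha_iv(y,e_i)=0,\qquad\lambda_i(y)\ge\delta\ \text{ whenever }\alpha_i>0. \tag{10}$$

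The set $S$ is compact, $y_0\in S$ and $x\notin S$. Let $z$ be a point of $S$ nearest to $x$, and let $\rho=\|z-x\|$. Then $0<\rho<r$.

We first claim that, if $e$ is a unit eigenvector of $G(z)$ with eigenvalue $t>0$, then

$$t-\eta\rho\le(z-x)^Tv(z,e)\le t+2\eta\rho. \tag{11}$$

By the mean value inequality, $(z-x)^Tv(z,e)$ differs by at most $\eta\rho$ from $e^T(G(z)-G(x))e=t-e^TG(x)e$. Since $G(x)\preceq0$ and $t>0$,

$$0\le-\gamma\, e^TG(x)e\le\|G(x)e\|^2\le\|(tI-G(x))e\|^2=\|(G(z)-G(x))e\|^2\le M^2\rho^2\le\gamma\eta\rho.$$

This proves (11).

Take a frame and coefficients that satisfy (10) at $z$. Multiplying the second equation by $(z-x)^T$ and using (11), we get $\sum_i\alpha_i\lambda_i(z)\le\eta\rho$. Define

$$K=\{i\mid\delta\le\lambda_i(z)\le c\rho/2\},\qquad\varepsilon=\sum_{i\notin K}\alpha_i.$$

If $i\notin K$ and $\alpha_i>0$, then $\lambda_i(z)>c\rho/2$. Therefore

$$\varepsilon\le\frac{2\eta}c=\frac c{2(M+c)}<1.$$

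So $K$ is nonempty, and it is complete at $z$. Since $\|v(z,e_i)\|\le M$, (10) gives

$$\sigma(z,K)\le\frac{M\varepsilon}{1-\varepsilon}\le\frac{Mc}{2M+c}<c.$$

By Lemma 4, some open neighborhood $W\subset B$ of $z$ contains no point $y$ with $\lambda_i(y)>\lambda_i(z)$ for all $i\in K$. Reduce $W$ so that $K$ is complete at all its points.

Let $w\in W$ satisfy $\lambda_i(w)\ge\lambda_i(z)$ for all $i\in K$. Then statement (ii) of Lemma 4 fails at $w$ as well, so $\sigma(w,K)=0$. Since $\lambda_i(w)\ge\delta$ on $K$, it follows that $w\in S$, and hence $\|w-x\|\ge\rho$.

We have shown that $z$ is a local minimizer of $\|y-x\|$ subject to $\lambda_i(y)\ge\lambda_i(z)$, $i\in K$. By Lemma 3, there are a frame $(e_i')$ at $z$ and $\beta\ge0$ with

$$z-x=\sum_{i\in K}\beta_iv(z,e_i'),\qquad\sum_{i\in K}\beta_i\le\rho/c.$$

Multiply by $(z-x)^T$ and use (11) and the definition of $K$. We obtain

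$$\rho^2\le\frac\rho c\Big(\frac{c\rho}2+2\eta\rho\Big)<\rho^2,$$

which is impossible. □

We can now prove the equivalences.

**Theorem 1.** *Let $G:\mathbb R^n\to\mathbb S^m$ be continuously differentiable and let $G(x)\preceq0$. The following statements are equivalent:*

*(a) $x$ satisfies exterior CPLD;*

*(b) the eigenvalue error bounds (6) hold at $x$;*

*(c) $x$ is quasinormal.*

*Proof.* (a) implies (b). We combine Lemma 5 with the usual descent argument for error bounds [16]. Let $y$ be so close to $x$ that $U$ contains the closed ball with center $x$ and radius $2\|y-x\|$. Fix $j$ and $c'\in(0,c)$, and let $w$ minimize the coercive function

$$\Phi(w)=\lambda_j(w)_++c'\|w-y\|$$

on $\mathbb R^n$. From $\Phi(w)\le\Phi(x)$ we get $\|w-y\|\le\|x-y\|$, so $w\in U$.

If $\lambda_j(w)>0$, Lemma 5 and (9) give a unit direction along which $\lambda_j$ decreases from $w$ at rate at least $c>c'$. This contradicts the minimality of $w$. Thus $w\in X_j$ and $c'\|w-y\|\le\Phi(y)=\lambda_j(y)_+$. Letting $c'\to c$ gives (6) with $\kappa=1/c$.

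(b) implies (c). Suppose that $Y$ and $y_k\to x$ satisfy (5). Passing to a subsequence, assume that $V(y_k)=\{1,\dots,q\}$ for all $k$ and that frames $(e_i^k)$ at $y_k$ converge to $(e_i)$. By (5), the range of $Y$ lies in the span of $e_1,\dots,e_q$.

Let $l\le q$ be the first index with $Ye_l\ne0$, and put $s_k=\lambda_l(y_k)$. Then $s_k>0$ and $s_k\to0$. We may assume that

$$\lambda_i(y_k)/s_k\to\omega_i\in[0,+\infty],\qquad i=1,\dots,q.$$

The $\omega_i$ are nonincreasing in $i$, and $\omega_l=1$. Let $j\le l$ be the first index with $\omega_j<\infty$.

By (6), there are points $z_k=y_k+s_kd_k\in X_j$ with $\{d_k\}$ bounded, and we may assume that $d_k\to d$. Since $G'$ is continuous,

$$\frac{G(z_k)}{s_k}=\frac{G(y_k)}{s_k}+G'(x)d+o(1). \tag{12}$$

Define

$$L=\operatorname{span}\{e_j,\dots,e_q\},\qquad H=\sum_{i=j}^q\omega_ie_ie_i^T+G'(x)d.$$

We claim that $u^THu\le0$ for all $u\in L$. Otherwise take $u=\sum_{i=j}^qa_ie_i$ with $u^THu>0$, and set $u_k=\sum_{i=j}^qa_ie_i^k$. Consider the $j\times j$ matrix of the quadratic form (12) with respect to the orthogonal vectors $e_1^k,\dots,e_{j-1}^k,u_k$. Its off-diagonal entries are bounded. Its first $j-1$ diagonal entries tend to $+\infty$, and the last one tends to $u^THu>0$. Taking a Schur complement shows that it is positive definite for large $k$. By the Courant–Fischer theorem, $\lambda_j(z_k)>0$. This contradicts $z_k\in X_j$ and proves the claim.

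Since $j\le l$, the range of $Y$ lies in $L$. Using $Y\succeq0$ and $G'(x)^*Y=0$, we reach the contradiction

$$0\ge\langle Y,H\rangle=\sum_{i=j}^q\omega_i\,e_i^TYe_i\ge e_l^TYe_l>0.$$

(c) implies (a). Given $y_k\to x$, choose a subsequence along which $V(y_k)$ is constant and some frames converge to $(e_i)$. Suppose that (3) is positively dependent, with coefficients $\alpha_i$, for some $J\subset V(y_k)$. Then $Y=\sum_{i\in J}\alpha_ie_ie_i^T$ satisfies (5). So no such $J$ exists, and the requirement of exterior CPLD is met. □

The last part of the proof uses only matrices $Y$ that are diagonal in a limit of frames at $y_k$. Hence restricting (5) to such matrices defines the same condition.

For nonlinear programming we obtain the following sharp form of Theorem 1 of [4].

**Corollary 1.** *Let $h$ and $g$ be continuously differentiable, with $h(x)=0$ and $g(x)\le0$. The following statements are equivalent:*

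*(a) for every abnormal multiplier, the family (1) is linearly dependent at all $y$ near $x$ that satisfy (2);*

*(b) there is $\kappa>0$ such that, for all $y$ near $x$ and $j=1,\dots,\ell+p$, the distance from $y$ to the set of points that violate fewer than $j$ constraints is at most $\kappa$ times the $j$-th largest of the numbers $|h_1(y)|,\dots,|h_\ell(y)|,g_1(y)_+,\dots,g_p(y)_+$;*

*(c) $x$ is quasinormal in the sense of Hestenes.*

*Proof.* Let $G=\operatorname{diag}(h,-h,g)$. The positive eigenvalues of $G(y)$ are the nonzero constraint violations at $y$, so (b) is the same as (6). Statement (c) implies (a) trivially. By Theorem 1, it remains to show that (a) implies exterior CPLD for $G$, and that quasinormality for $G$ implies (c).

Assume (a) and let $y_k\to x$. Use frames of coordinate vectors, and pass to a subsequence along which the frame and $V(y_k)$ are constant. A set $J\subset V(y_k)$ involves only constraints that are active at $x$, and at most one of $h_i,-h_i$ for each $i$. So a positive dependence of (3) defines an abnormal multiplier for which every $y_k$ satisfies (2). For large $k$ the family (1) is then dependent at $y_k$. Up to signs it is a subfamily of (4), so (4) is dependent too.

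Finally, if an abnormal multiplier satisfies (2) along $y_k\to x$, then $Y=\operatorname{diag}(\nu_+,(-\nu)_+,\mu)$ satisfies (5). □

## 4 Relations with other constraint qualifications

Weak-CPLD implies exterior CPLD, and the bounds (6) at $x$ are also valid around every feasible point close to $x$. So Theorem 1 gives the following result. Metric subregularity was obtained in [12] under seq-CPLD.

**Corollary 2.** *If $x\in X$ satisfies weak-CPLD, then quasinormality and the eigenvalue error bounds hold at every feasible point in a neighborhood of $x$. In particular, metric subregularity holds at those points.*

Next we answer the question of [11].

**Corollary 3.** *A point $x\in X$ satisfies the weak Robinson condition if and only if it satisfies Robinson's condition.*

*Proof.* A positive dependence of (3) with $J=I(x)$ gives a nonzero matrix $Y=\sum_{i\in J}\alpha_ie_ie_i^T\succeq0$ with $G(x)Y=0$ and $G'(x)^*Y=0$. So Robinson's condition implies the weak one, as observed in [11].

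Conversely, assume the weak Robinson condition and define $\tilde G(y,s)=G(y)+s^2I$ on $\mathbb R^{n+1}$. The frames of $\tilde G$ at $(y,s)$ are those of $G$ at $y$. Also, $\tilde G'(x,0)^*Y=(G'(x)^*Y,0)$. Hence $(x,0)$ satisfies the weak Robinson condition for $\tilde G$, and it is quasinormal by Theorem 1.

For large $k$, the eigenvectors of $\tilde G(x,1/k)$ with positive eigenvalue span the kernel of $G(x)$. Thus a nonzero $Y\succeq0$ with $G(x)Y=0$ and $G'(x)^*Y=0$ would satisfy (5) for $\tilde G$ along the sequence $(x,1/k)$. No such $Y$ can exist. □

Corollary 3 carries over to finitely many second-order cone constraints $g_0(y)\ge\|\hat g(y)\|$, where $g=(g_0,\hat g):\mathbb R^n\to\mathbb R\times\mathbb R^N$. The spectral values $g_0\pm\|\hat g\|$ are associated with the vectors $g'(y)^T(1,\pm w)$. Here $w=\hat g(y)/\|\hat g(y)\|$, and $w$ is any unit vector if $\hat g(y)=0$. The weak Robinson condition of [13], Definition 3.1, asks that every sequence $y_k\to x$ have a subsequence and convergent choices of $w$ with the following property: the limit vectors associated with the zero spectral values at $x$, taken over all the constraints, are not positively dependent.

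To reduce this to the matrix case we use the standard Clifford matrices

$$\Gamma_a=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(a-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(N-a)},\qquad a=1,\dots,N.$$

They are symmetric and traceless, and $\Gamma_a\Gamma_b+\Gamma_b\Gamma_a=2\delta_{ab}I$. Write $\Gamma(w)=\sum_aw_a\Gamma_a$, and let $G$ have one diagonal block $-g_0I-\Gamma(\hat g)$ for each constraint. The block is linear in $g$ and has eigenvalues $-(g_0\pm\|\hat g\|)$. So the feasible set and Robinson's condition are unchanged.

If $\|w\|=\|e\|=1$ and $\Gamma(w)e=\pm e$, the anticommutation relations give $e^T\Gamma_ae=\pm w_a$. Hence $v(y,e)=-g'(y)^T(1,\pm w)$. Frames made of eigenvectors of the matrices $\Gamma(w)$ therefore reproduce the family of [13], with repetitions and a common change of sign. Neither affects positive dependence. So the weak Robinson condition of [13] implies the one for $G$, and Corollary 3 yields Robinson's condition.

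We turn to the safeguarded augmented Lagrangian method. Let $[H]_+$ be the projection of $H$ onto the positive semidefinite cone. The passage from quasinormality to bounded multipliers is known [3, 14]. What is new below is that exterior CPLD, and hence weak-CPLD, suffices.

**Corollary 4.** *Let $f:\mathbb R^n\to\mathbb R$ be continuously differentiable and let $x\in X$ satisfy exterior CPLD. Suppose that $y_k\to x$, $\rho_k>0$, $\{\bar Y_k\}\subset\mathbb S^m$ is bounded, and*

$$Y_k=[\bar Y_k+\rho_kG(y_k)]_+,\qquad\nabla f(y_k)+G'(y_k)^*Y_k\to0.$$

*Then $\{Y_k\}$ is bounded. If, in addition, $\rho_k\to\infty$ or $(Y_k-\bar Y_k)/\rho_k\to0$, every limit point of $\{Y_k\}$ is a Lagrange multiplier at $x$.*

*Proof.* The projection is Lipschitz, so $Y_k-\rho_k[G(y_k)]_+$ is bounded. Therefore $(I-P(y_k))Y_k$ is bounded. If $\|Y_k\|\to\infty$ along a subsequence, a limit point of $Y_k/\|Y_k\|$ satisfies (5), contrary to Theorem 1.

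Moreover, $Y_k$ is orthogonal to $\bar Y_k+\rho_kG(y_k)-Y_k$. So, under either additional assumption,

$$\langle Y_k,G(y_k)\rangle=\langle Y_k,(Y_k-\bar Y_k)/\rho_k\rangle\to0.$$

Every limit point $Y$ thus satisfies $Y\succeq0$, $\langle Y,G(x)\rangle=0$ and $\nabla f(x)+G'(x)^*Y=0$. □

Every local minimizer of $f$ on $X$ admits such sequences with $\bar Y_k=0$ and $\rho_k\to\infty$ ([12], Theorem 2.1). Hence exterior CPLD is a constraint qualification.

Three counterexamples locate the result among the known conditions. The first uses a system from [4].

**Counterexample 1.** *Exterior CPLD does not imply CPLD, RCPLD or CRSC.*

Let $h_1(s,t)=te^s$, $h_2(s,t)=t$ and $x=(0,0)$. Abnormal multipliers have $\nu_1=-\nu_2\ne0$. The two functions always have the same sign, so (2) never holds and exterior CPLD is satisfied. The rank of $\{\nabla h_1,\nabla h_2\}$ is one at $x$ and two where $t\ne0$. So CPLD fails. RCPLD and CRSC also fail, since for a system of equations they require constant rank.

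The seq-CPLD condition of [12] imposes the requirement of weak-CPLD on the eigenvectors of $G(y_k)+\Delta_k$, for all $y_k\to x$ and $\Delta_k\to0$. The next example is covered by Corollaries 2 and 4, but not by results that assume seq-CPLD.

**Counterexample 2.** *Weak-CPLD does not imply seq-CPLD, Robinson's condition or constant rank of $G'$.*

Let $x=(0,0)$ and

$$G(s,t)=s\,u(t)u(t)^T,\qquad u(t)=(\cos t,\sin t)^T.$$

At $y=(s,t)$ the vectors $u(t)$ and $u'(t)$, suitably ordered, form a frame. We have $v(y,u(t))=(1,0)$ and $v(y,u'(t))=(0,0)$ for all $y$. So weak-CPLD holds.

Now take $y_k=(1/k,1/k)$ and $\Delta_k=\operatorname{diag}(1/k,0)-G(y_k)$. Every orthonormal eigenbasis of $G(y_k)+\Delta_k$ contains $e=(0,1)^T$ up to sign. The vector $v(y,e)=\nabla(s\sin^2t)$ vanishes at $x$ but not at $y_k$, so seq-CPLD fails. The matrix $Y=ee^T$ violates Robinson's condition. Finally, $G'$ has rank one at $x$ and rank two where $s\ne0$.

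**Counterexample 3.** *Metric subregularity does not imply the other eigenvalue error bounds, even under RCPLD and CRSC.*

Let $h(s)=s$, $g(s)=s^2$ and $x=0$, so that $G(s)=\operatorname{diag}(s,-s,s^2)$. Both $\{\nabla h\}$ and $\{\nabla h,\nabla g\}$ have constant rank, so RCPLD and CRSC hold. We have $X_1=X_2=\{0\}$ and, near $x$, $\lambda_1(s)=|s|$ and $\lambda_2(s)=s^2$. Thus (6) holds for $j=1$ and fails for $j=2$. By Theorem 1, $x$ is not quasinormal.

In this example the gradients of the full set of violated constraints are dependent at every $s\ne0$. So the definition of exterior CPLD cannot be restricted to $J=V(y_k)$.

## 5 Conclusions

For continuously differentiable constraints, quasinormality is exactly the part of CPLD that concerns violated constraints. This holds for equations and inequalities and, with the definitions of Section 2, for semidefinite constraints. Theorem 1 also describes how quasinormality differs from metric subregularity: the latter bounds the distance to feasibility by the largest violation, while the former gives the corresponding bound for every ordered violation.

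In semidefinite programming, the perturbations that distinguish seq-CPLD from weak-CPLD are not needed for metric subregularity, or for the stationarity of feasible limit points of the safeguarded augmented Lagrangian method. We make no such claim for the other algorithms studied in [12]. Our arguments rely on a spectral decomposition, and it would be interesting to know what replaces exterior CPLD for general convex cones.
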